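\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{The Mixing Time of the Minary Primitive under Noisy Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The memory of the Minary primitive is an $n\times m$ matrix in which $k$ random columns are updated at each step. Connor and Defant proved that it converges in distribution. We determine how long this takes when the memory starts at zero and each entry is read through Gaussian noise of standard deviation $\tau\le1$. Fix $k\ge2$ and a step size $\alpha\in(0,1)$. Suppose that $n/\tau^2=o(\log m)$ and that some row of the doubly centered competency matrix has mean square bounded away from zero. We prove that the readout has a total variation cutoff at time
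\[\frac{m\log m}{2\alpha\min\{k+1,\;2k+2-\alpha(k+3)\}}.\]
Thus no fixed step size gives a leading constant below $(k+3)/(2(k+1)^2)$. The lower bound holds for every $n$, and it also applies to the noiseless memory in the Prokhorov metric. At the cutoff time, synchronously coupled copies are still far apart in mean square. For $\alpha>k/(2k+2)$, an example shows that $o(\log m)$ cannot be replaced by $O(\log m)$.
\end{abstract}

\maketitle

\section{Introduction}

The usual way to prove that a random iteration converges is to run two copies with the same randomness and show that they approach each other. This argument need not give the right time scale, since two distributions can be nearly equal while the coupled trajectories are far apart.

Connor and Defant \cite{CD} applied such an argument to Minary, a model in which $n$ perspectives evaluate $m$ semantic dimensions, $k$ at a time. They showed that for step sizes $\alpha<2/3$ the memory matrix $\Delta^{(t)}$ approaches a unique stationary law exponentially fast, at an unspecified rate. They regard this matrix as the identity of the system. We ask how far their theorem can be sharpened: how many steps must pass before the memory resembles a stationary one?

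For fixed $k\ge2$ and large $m$, we answer this for an observer who sees the whole matrix through Gaussian noise. We assume a nondegeneracy condition on the competencies, and that the number of perspectives divided by the noise variance is $o(\log m)$. Apart from this, the competencies are arbitrary and may be known to the observer. Theorem~\ref{thm:main} shows that the observer's ability to distinguish the memory from a stationary one disappears abruptly, at a time depending only on $m$, $k$, and $\alpha$.

There is a transition at $\alpha=(k+1)/(k+3)$. Below this value, the last detectable trace of the initial state is in the mean of the memory. Above it, the last trace is in the variance, and increasing the step size slows mixing. The transition point has the smallest leading constant, and its mixing time has an extra term of order $m\log\log m$.

Two explicit statistics give the lower bound. Most of the work goes into showing that no other statistic does better.

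\section{Definitions}

\subsection{Noisy Readout}
Let $Z$ be an $n\times m$ matrix of independent standard Gaussian variables, independent of everything else, and let $\tau\in(0,1]$. The \emph{readout} of a matrix $x$ is $x+\tau Z$. The noise does not enter the dynamics. If $\Delta^{(\infty)}$ has the stationary law, we put
\[d_\tau(t)=\norm{\mathrm{Law}(\Delta^{(t)}+\tau Z)-\mathrm{Law}(\Delta^{(\infty)}+\tau Z)}_{\mathrm{TV}}\in[0,1].\]
Proposition~\ref{prop:atoms} explains why some smoothing is needed.

\subsection{Cutoff}
A sequence of systems indexed by $m$ has \emph{cutoff} at time $t_*=t_*(m)$ if, for each fixed $\theta\in(0,1)$, the distance $d_\tau(t)$ tends to $1$ uniformly over $t\le(1-\theta)t_*$ and to $0$ uniformly over $t\ge(1+\theta)t_*$. See \cite{LP} for background.

\section{Related Works}

\subsection{Iterated Random Functions}
The convergence theorem of \cite{CD} rests on the contraction theorem of Diaconis and Freedman \cite{DF}, which is stated in the Prokhorov metric. We know of no earlier mixing time estimate for Minary. Gerencs\'er and Ottolini \cite{GO} proved cutoff for autoregressive chains in fixed dimension, with a small additive noise that is part of each update.

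\subsection{Cutoff in Mean-Field Models}
Chatterjee, Diaconis, Sly, and Zhang \cite{CDSZ} proved cutoff for repeated averages. Caputo, Quattropani, and Sau extended this to block averages \cite{CQS1} and to exchange models in Wasserstein distance \cite{CQS2}. These models have nonnegative update matrices and interchangeable sites, and their cutoff comes from the fragmentation of a concentrated mass.

Jonasson \cite{J} locates cutoff by linearizing the drift of mean-field chains in fixed dimension whose increments satisfy regularity conditions. He remarks that a weaker metric may be required without such conditions. Iterated logarithms caused by Jordan blocks appear in the work of Barrera and Jara on small-noise diffusions \cite{BJ}. Mixing before the natural coupling succeeds is familiar from the hypercube \cite{LP} and the Ising model \cite{LS}.

\subsection{Linearization and Smoothing}
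Gaussian-smoothed total variation is studied in \cite{GGNP}. Our upper bound compares the chain with a linearized evolution, an idea from the theory of propagation of chaos \cite{MM,DT}. It also uses the second moment method for Gaussian mixtures \cite{IS}, the Hoeffding decomposition \cite{ES}, and a variant of Zolotarev's ideal metric of order two \cite{RR}. The lower bound follows the method of distinguishing statistics \cite{LP}, with a variance estimate of the kind used in \cite{O}.

\subsection{The Mixing Gap}
Minary has no smoothing noise in its updates, and its dimension grows with $m$. Each column also has its own competency vector, so the chain cannot in general be reduced by symmetry. The cutoff theorems above therefore do not apply. We instead follow signed perturbations of single columns and show that their joint effects on several columns are negligible by orthogonality.

\section{Mathematical Formalism}

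Fix $k\ge2$ and $\alpha\in(0,1)$, and let $n\ge2$ and $m\ge4k$. Write $[m]=\{1,\dots,m\}$ and
\[b=\frac\alpha k,\qquad a=1-\alpha-b,\qquad p=\frac km,\qquad p_2=\frac{k(k-1)}{m(m-1)},\qquad s=pt.\]
Thus $s$ is the expected number of updates of a given column by time $t$. Euclidean norms of columns are written $|\cdot|$, and other Euclidean or Frobenius norms are written $\norm\cdot$. The letter $A$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it and the constants in $O(\cdot)$ depend only on $k$, $\alpha$, and the parameter $\varepsilon$ below.

Let $C\in[0,1]^{n\times m}$ be the \emph{competency matrix}, with row, column, and global averages $\overline C_{i,\cdot}$, $\overline C_{\cdot,j}$, and $\overline{\overline C}$. We call $C$ \emph{$\varepsilon$-specialized} if some $i$ satisfies
\begin{equation}\label{eq:spec}
\frac1m\sum_{j=1}^m\Bigl(C_{i,j}-\overline C_{i,\cdot}-\overline C_{\cdot,j}+\overline{\overline C}\Bigr)^2\ge\varepsilon.
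\end{equation}
In words, the standing of some perspective relative to the others varies across dimensions.

Let $c_j=(C_{i,j}-\overline C_{\cdot,j})_{i\le n}$, and write $x_j$ for column $j$ of a matrix $x$. For a $k$-element set $S\subseteq[m]$, define
\begin{equation}\label{eq:Phi}
\Phi^S(x)_j=\begin{cases}(1-\alpha)x_j+b\sum_{i\in S}(c_i-x_i)&\text{if }j\in S,\\ x_j&\text{if }j\notin S.\end{cases}
\end{equation}
The memory is given by $\Delta^{(0)}=0$ and $\Delta^{(t)}=\Phi^{S^{(t)}}(\Delta^{(t-1)})$, where the sets $S^{(t)}$ are independent and uniform. This is the recursion of \cite{CD}, since the input signals there cancel and the column averages of the memory remain zero. Let $P$ be the transition kernel. Inside an expectation, $S$ is always a uniform $k$-element set.

The linear part of $\Phi^S$ combines columns according to a symmetric $m\times m$ matrix $Q^S$. This matrix agrees with the identity outside $S\times S$. Within that block it has diagonal entries $a$, off-diagonal entries $-b$, and eigenvalues $1-\alpha$ and $1-2\alpha$. With $\kappa=\alpha(1-\alpha)$, it follows that every $m$-tuple $v$ of vectors in a Euclidean space satisfies
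\begin{equation}\label{eq:contract}
\norm{Q^Sv}\le\norm v\qquad\text{and}\qquad\E\norm{Q^Sv}^2\le(1-\kappa p)\norm v^2.
\end{equation}
Put $\varrho=|a|+(k-1)b=\max\{1-2b,2\alpha-1\}<1$ and $\Gamma=\alpha/(1-\varrho)\ge1$. If $\max_j|c_j|\le r$, then
\begin{equation}\label{eq:ball}
\text{every $\Phi^S$ maps the set }\{x:\textstyle\max_j|x_j|\le\Gamma r\}\text{ into itself}.
\end{equation}
By compactness, this set carries a stationary law $\pi$. By \eqref{eq:contract}, the chain converges to $\pi$ from every starting point, for all $\alpha\in(0,1)$.

The two rates that govern mixing are
\[\gamma_1=1-a=\frac{\alpha(k+1)}k,\qquad\gamma_2=1-a^2-(k-1)b^2=\frac{\alpha(2k+2-\alpha(k+3))}k.\]
Let $\gamma=\min\{\gamma_1,\gamma_2\}$ and $\alpha_*=(k+1)/(k+3)$. Then $\gamma_2-\gamma_1$ has the sign of $\alpha_*-\alpha$. We also have $\kappa<\gamma$ and $\gamma_2<2\gamma\le3\alpha$. Define
\[h(s)=\begin{cases}e^{-\gamma s}&\text{if }\alpha\ne\alpha_*,\\(1+s)e^{-\gamma s}&\text{if }\alpha=\alpha_*,\end{cases}
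\qquad\lambda_1=1-p\Bigl(\alpha+b\,\frac{m-k}{m-1}\Bigr),\qquad\lambda_2=1-p\gamma_2.\]
The matrix $\overline Q=\E Q^S$ has eigenvalue $1-2\alpha p$ on the all-ones vector $\one$ and eigenvalue $\lambda_1$ on $\one^\perp$. Its operator norm is $\lambda_1$. The numbers $\lambda_1$ and $e^{-p\gamma_1}$ differ by $O(m^{-2})$ and lie in $[0,e^{-\alpha p}]$. Their $t$-th powers therefore differ by $O(se^{-\alpha s}/m)$, so
\begin{equation}\label{eq:lambda}
\lambda_1^t=e^{-\gamma_1s}+O(e^{-\kappa s}/m)\qquad\text{for all }t\ge0.
\end{equation}
We will often use the fact that a symmetric nonnegative matrix with constant row sums has operator norm equal to that sum.

\section{Exponential Moving Average Cutoff}

Our main result identifies the mixing time as
\[t_*=\begin{cases}
\dfrac{m\log m}{2\alpha(k+1)}&\text{if }\alpha<\alpha_*,\\[2.2ex]
\dfrac{k+3}{2(k+1)^2}\,m(\log m+2\log\log m)&\text{if }\alpha=\alpha_*,\\[2.2ex]
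\dfrac{m\log m}{2\alpha(2k+2-\alpha(k+3))}&\text{if }\alpha>\alpha_*.
\end{cases}\]

\begin{theorem}\label{thm:main}
Fix $k\ge2$, $\alpha\in(0,1)$, $\varepsilon>0$, and $\theta\in(0,1)$. There is a constant $A$, depending only on these parameters, such that for all $m\ge A$, $n\ge2$, and $\tau\in(0,1]$, and every $\varepsilon$-specialized $C$,
\[d_\tau(t)\ge1-\theta\quad\text{if }t\le t_*-Am,\qquad\qquad d_\tau(t)\le\theta\quad\text{if }t\ge t_*+Amn/\tau^2.\]
In particular, there is cutoff at $t_*$ when $n/\tau^2=o(\log m)$. For fixed $n$ and $\tau$, the transition occurs within $O(m)$ steps of $t_*$.
\end{theorem}

We have $t_*\sim m\log m/(2k\gamma)$. As a function of $\alpha$, the quadratic $\gamma_2$ has its unique maximum at $\alpha_*$, where it equals $\gamma_1$. Hence $\alpha_*$ is the unique minimizer of the leading constant.

Theorem~\ref{thm:main} follows from two estimates that hold at all times. They are proved in the next two sections.

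\begin{theorem}\label{thm:upper}
For every competency matrix, every $\tau\in(0,1]$, and every $t\ge0$,
\[d_\tau(t)\le e^{An/\tau^2}\bigl(\sqrt m\,h(s)+e^{-\kappa s/2}\bigr).\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\varepsilon$-specialized competency matrix, every $\tau\in(0,1]$, and every $t\ge0$,
\[d_\tau(t)\ge\frac{m\,h(s)^2}{A+m\,h(s)^2}-\frac Am.\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s_*=pt_*$. If $\alpha\ne\alpha_*$, then $\sqrt m\,h(s)=e^{\gamma(s_*-s)}$. If $\alpha=\alpha_*$, there is an additional factor $(1+s)/\log m$. This factor lies between $1/(A(1+w))$ and $A(1+w)$, where $w=|s-s_*|$. For $s\le s_*$, Theorem~\ref{thm:lower} thus gives $d_\tau(t)\ge1-\theta$ once $w$ and $m$ exceed a constant. For $s\ge s_*$, Theorem~\ref{thm:upper} gives $d_\tau(t)\le Ae^{An/\tau^2-\kappa w/2}$. This is at most $\theta$ once $w$ exceeds a constant multiple of $n/\tau^2$.
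\end{proof}

The lower bound also applies without noise. For $L>0$, let $\theta_L<1$ be the total variation distance between $N(0,1)$ and $N(L,1)$. Under any coupling of $\Delta^{(t)}$ and $\Delta^{(\infty)}$, convexity gives
\[(1-\theta_L)\,\mathbb P\bigl(\norm{\Delta^{(t)}-\Delta^{(\infty)}}\le L\bigr)\le1-d_1(t).\]
Suppose $C$ is $\varepsilon$-specialized and $(t_*-t)/m\to\infty$. Then this probability tends to $0$ for each $L$, uniformly in $n$ and in the coupling. So the Wasserstein distance to $\pi$ in the Frobenius norm tends to infinity. By Strassen's coupling characterization, the Prokhorov distance tends to $1$.

\section{The Upper Bound}

This section proves Theorem~\ref{thm:upper}. Divide the states and the vectors $c_j$ by $\tau$, so that the readout noise is $Z$. Let $B\subset\R^n$ be the closed ball of radius $R=\Gamma\sqrt n/\tau\ge1$ about $0$. By \eqref{eq:ball}, the set $B^m$ is invariant and carries $\pi$.

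\subsection{A Gaussian Norm}
All signed measures below have finite support. Call one \emph{balanced} if its total mass is zero. For a signed measure $\zeta$ on $\R^{n\times m}$, we have $\zeta P=\E\,\Phi^S_*\zeta$, where the star denotes pushforward. Define the seminorm
\[\cD_t(\zeta)=\sup_{|F|\le1}\Bigl|\int\E F(y+Z)\,(\zeta P^t)(dy)\Bigr|.\]
Let $\Psi(v)=\exp(\langle v,Z\rangle-\norm v^2/2)$, so that $\E[\Psi(v)\Psi(v')]=e^{\langle v,v'\rangle}$. For a base point $x$, set
\[H_x\zeta=\int\Psi(y-x)\,\zeta(dy)\qquad\text{and}\qquad\norm\zeta_x=\norm{H_x\zeta}_{L^2}.\]

\begin{lemma}\label{lem:gauss}
If $\zeta$ is balanced, then $\cD_t(\zeta)\le e^{-\kappa s/2}\norm\zeta_x$ for every $x$.
\end{lemma}
\begin{proof}
Since $\E F(y+Z)=\E[F(x+Z)\Psi(y-x)]$, the case $t=0$ is the Cauchy--Schwarz inequality. Expanding the exponential gives
\[\norm\zeta_x^2=\sum_{r\ge1}\frac{\norm{T_r}^2}{r!},\qquad T_r=\int(y-x)^{\otimes r}\,\zeta(dy),\]
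where the term $r=0$ vanishes because $\zeta$ is balanced. Replacing $(\zeta,x)$ by $(\Phi^S_*\zeta,\Phi^Sx)$ applies $Q^S$ to each tensor factor of $T_r$. Use the first inequality of \eqref{eq:contract} on all factors but one, and the second on the remaining factor. This yields
\[\E\norm{\Phi^S_*\zeta}_{\Phi^Sx}^2\le(1-\kappa p)\norm\zeta_x^2.\]
The lemma follows by induction from $\cD_{t+1}(\zeta)\le\E\,\cD_t(\Phi^S_*\zeta)$.
\end{proof}

The Hoeffding decomposition expresses $L^2$ as an orthogonal sum of spaces $\mathcal H_I$ indexed by $I\subseteq[m]$. Here $\mathcal H_I$ consists of the functions of the columns $(Z_j)_{j\in I}$ that have mean zero in each of these columns separately. Let $\Pi$ be the projection onto the sum of the spaces with $|I|\ge2$. The variable $\Psi(v)$ is a product of mean-one factors, one for each column. Hence $\E[H_x\zeta\mid Z_j]$ is a linear function of the $j$-th column marginal of $\zeta$, and
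\begin{equation}\label{eq:proj}
H_x\zeta=\Pi H_x\zeta\qquad\text{if all column marginals of $\zeta$ vanish}.
\end{equation}

\subsection{Perturbations of Single Columns}
For a balanced measure $\beta$ on $B$, let
\[M_1(\beta)=\int y\,\beta(dy),\qquad M_2(\beta)=\sup_f\Bigl|\int f\,d\beta\Bigr|,\qquad|\beta|_*=|M_1(\beta)|+M_2(\beta).\]
The supremum is over $C^2$ functions $f\colon\R^n\to\R$ with $\nabla f(0)=0$ and $\norm{\nabla^2f}_{\mathrm{op}}\le1$ on $B$. Subtracting the linear part of an arbitrary $C^2$ function $g$ shows that
\begin{equation}\label{eq:taylor}
\Bigl|\int g\,d\beta\Bigr|\le|\nabla g(0)|\,|M_1(\beta)|+\sup_B\norm{\nabla^2g}_{\mathrm{op}}\,M_2(\beta).
\end{equation}
Put $K=2e^{8(k+1)R^2}$.

\begin{lemma}\label{lem:local}
Let $x\in B^m$, and let $\Lambda\colon\R^n\to\R^{n\times m}$ be affine and $1$-Lipschitz. Suppose that for each $y\in B$, the matrix $\Lambda(y)$ lies in $B^m$ and differs from $x$ in at most $k+1$ columns. Then $\norm{\Lambda_*\beta}_x\le K|\beta|_*$ for every balanced $\beta$ on $B$.
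\end{lemma}
\begin{proof}
Let $\norm u=1$ and $w=\langle u,v\rangle$. Differentiating $e^{\langle v,v'\rangle}$ in both variables gives
\[\norm{\partial_u\Psi(v)}_{L^2}^2=e^{\norm v^2}(1+w^2),\qquad\norm{\partial_u^2\Psi(v)}_{L^2}^2=e^{\norm v^2}(2+4w^2+w^4).\]
Both are at most $2e^{3\norm v^2}$. For $v=\Lambda(y)-x$ with $y\in B$, we have $\norm v^2\le4(k+1)R^2$, so both are at most $K^2$. Apply \eqref{eq:taylor} to $g(y)=\E[W\Psi(\Lambda(y)-x)]$ and take the supremum over unit vectors $W\in L^2$.
\end{proof}

A \emph{perturbation} is a tuple $\nu=(\nu_1,\dots,\nu_m)$ of balanced measures on $B$. We set $\norm\nu_*^2=\sum_j|\nu_j|_*^2$. Let $x^{j\to y}$ be $x$ with column $j$ replaced by $y$, and let $x\diamond_j\beta$ be the pushforward of $\beta$ under $y\mapsto x^{j\to y}$. The measure
\[x\diamond\nu=\sum_{j=1}^m x\diamond_j\nu_j\]
has column marginals $\nu_1,\dots,\nu_m$, whatever $x$ is. Since $H_x(x\diamond_j\nu_j)\in\mathcal H_{\{j\}}$, orthogonality and Lemma~\ref{lem:local} give
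\begin{equation}\label{eq:single}
\norm{x\diamond\nu}_x\le K\norm\nu_*\qquad\text{for }x\in B^m.
\end{equation}

For $x\in B^m$, let $\cT_x\nu$ be the perturbation formed by the column marginals of $(x\diamond\nu)P$. Explicitly,
\begin{equation}\label{eq:T}
(\cT_x\nu)_i=(1-p)\nu_i+\sum_{j=1}^m\E\bigl[1_{\{i,j\in S\}}(\phi^S_{ij})_*\nu_j\bigr],\qquad\phi^S_{ij}(y)=\Phi^S(x^{j\to y})_i.
\end{equation}
Each $\phi^S_{ij}$ maps $B$ into $B$ and has the form $y\mapsto Q^S_{ij}\,y+\phi_{ij}^S(0)$. The next lemma shows that $\cT_x$ produces decay at rate $\gamma$, however the base point moves.

\begin{lemma}\label{lem:decay}
For every perturbation $\nu$ and all $x,x^{(0)},\dots,x^{(t-1)}\in B^m$,
\[\norm{\cT_x\nu-\nu}_*\le3Rp\norm\nu_*,\qquad\norm{\cT_{x^{(t-1)}}\cdots\cT_{x^{(0)}}\nu}_*\le AR\Bigl(h(s)+\frac{e^{-\kappa s}}m\Bigr)\norm\nu_*.\]
\end{lemma}
\begin{proof}
Let $\phi=\phi^S_{ij}$ and $w=Q^S_{ij}$. A function $f$ in the definition of $M_2$ has $|\nabla f|\le R$ on $B$. Linearity and \eqref{eq:taylor}, applied to $f\circ\phi$, give
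\[M_1(\phi_*\beta)=wM_1(\beta),\qquad M_2(\phi_*\beta)\le w^2M_2(\beta)+R|w|\,|M_1(\beta)|.\]
In particular, $|\phi_*\beta|_*\le2R|w|\,|\beta|_*$. The symmetric matrix with entries $\E[1_{\{i,j\in S\}}|Q^S_{ij}|]$ has row sums $p\varrho\le p$. The first claim now follows from \eqref{eq:T}.

Let $u_t$ and $v_t$ be the Euclidean norms of the tuples $(|M_1(\cdot)|)_j$ and $(M_2(\cdot))_j$ of the perturbation after $t$ steps. The first moments are transformed by $\overline Q$. The symmetric matrix with entries $\E[(Q^S_{ij})^2]$ has row sums $1-p+p(a^2+(k-1)b^2)=\lambda_2$. Therefore
\[u_{t+1}\le\lambda_1u_t,\qquad v_{t+1}\le\lambda_2v_t+Rp\,u_t.\]
It follows that $u_t\le\lambda_1^tu_0$ and
\[v_t\le\lambda_2^tv_0+Rp\,u_0\sum_{r<t}\lambda_2^{t-1-r}\lambda_1^r.\]
Insert \eqref{eq:lambda} and $\lambda_2\le e^{-p\gamma_2}$. The resulting geometric sums satisfy
\[p\sum_{r<t}e^{-\gamma_2p(t-1-r)-\gamma_1pr}\le Ah(s),\qquad p\sum_{r<t}e^{-\gamma_2p(t-1-r)-\kappa pr}\le Ae^{-\kappa s},\]
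which proves the second claim.
\end{proof}

The key estimate bounds the error made by keeping only the marginals. Define
\[\cE(x,\nu)=(x\diamond\nu)P-\E\bigl[(\Phi^Sx)\diamond\cT_x\nu\bigr].\]

\begin{lemma}\label{lem:error}
For every $x\in B^m$ and every perturbation $\nu$,
\[\norm{\cE(x,\nu)}_x\le ARK\,m^{-3/2}\norm\nu_*.\]
\end{lemma}
\begin{proof}
Both terms in the definition of $\cE(x,\nu)$ have marginals $\cT_x\nu$, so \eqref{eq:proj} applies. Put $\omega=\cT_x\nu-\nu$. For $j\notin S$, we have $\Phi^S_*(x\diamond_j\nu_j)=(\Phi^Sx)\diamond_j\nu_j$. Hence
\[H_x\cE(x,\nu)=\E_SU_S-\E_S\sum_{j=1}^mV_{S,j},\]
where $\E_S$ averages over $S$ alone and
\[U_S=\Pi H_x\sum_{j\in S}\bigl(\Phi^S_*(x\diamond_j\nu_j)-(\Phi^Sx)\diamond_j\nu_j\bigr),\qquad V_{S,j}=\Pi H_x\bigl((\Phi^Sx)\diamond_j\omega_j\bigr).\]
Lemma~\ref{lem:local} gives $\norm{U_S}_{L^2}\le2K\sum_{j\in S}|\nu_j|_*$ and $\norm{V_{S,j}}_{L^2}\le K|\omega_j|_*$.

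Let $S'$ be an independent copy of $S$. The variable $U_S$ has components only in spaces $\mathcal H_I$ with $I\subseteq S$ and $|I|\ge2$. Thus $U_S$ and $U_{S'}$ are orthogonal unless $|S\cap S'|\ge2$. Given $S$, this event has probability at most $\binom k2p_2\le k^2p^2$. Using $2|\langle U_S,U_{S'}\rangle|\le\norm{U_S}_{L^2}^2+\norm{U_{S'}}_{L^2}^2$, we obtain
\[\norm{\E_SU_S}_{L^2}^2\le k^2p^2\,\E_S\norm{U_S}_{L^2}^2\le4k^3p^3K^2\norm\nu_*^2.\]

Since $\omega_j$ is balanced, $V_{S,j}$ has components only in spaces $\mathcal H_I$ with $j\in I\subseteq S\cup\{j\}$ and $|I|\ge2$. So $V_{S,j}$ and $V_{S',j}$ are orthogonal unless $S\cap S'\ne\emptyset$, which has probability at most $kp$. For $j\ne j'$, the variables $V_{S,j}$ and $V_{S',j'}$ are orthogonal unless $j'\in S$ and $j\in S'$, which has probability $p^2$. Therefore
\[\Bigl\lVert\E_S\sum_jV_{S,j}\Bigr\rVert_{L^2}^2\le K^2\Bigl(kp\norm\omega_*^2+p^2\Bigl(\sum_j|\omega_j|_*\Bigr)^2\Bigr)\le2kpK^2\norm\omega_*^2.\]
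By Lemma~\ref{lem:decay}, this is at most $18kp^3R^2K^2\norm\nu_*^2$. Adding the two norms completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the chain $X^{(r)}$ from $x\in B^m$, and set $\nu^{(0)}=\nu$ and $\nu^{(r+1)}=\cT_{X^{(r)}}\nu^{(r)}$. The definition of $\cE$ telescopes to
\[(x\diamond\nu)P^t=\E\bigl[X^{(t)}\diamond\nu^{(t)}\bigr]+\sum_{r<t}\E\bigl[\cE(X^{(r)},\nu^{(r)})\bigr]P^{t-1-r}.\]
Apply Lemma~\ref{lem:gauss} inside each expectation, with base points $X^{(t)}$ and $X^{(r)}$ respectively. By \eqref{eq:single} and Lemma~\ref{lem:error},
\[\cD_t(x\diamond\nu)\le K\,\E\norm{\nu^{(t)}}_*+ARK\,m^{-3/2}\sum_{r<t}e^{-\kappa p(t-1-r)/2}\,\E\norm{\nu^{(r)}}_*.\]
Lemma~\ref{lem:decay} bounds the first term. Since $\kappa<\gamma$, it also gives $\norm{\nu^{(r)}}_*\le ARe^{-\kappa pr}\norm\nu_*$. Summing over $r$ yields
\begin{equation}\label{eq:perturb}
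\cD_t(x\diamond\nu)\le AR^2K\bigl(h(s)+m^{-1/2}e^{-\kappa s/2}\bigr)\norm\nu_*.
\end{equation}

Now fix $y\in B^m$ and take $\nu_j=\delta_{y_j}-\delta_0$, so that $\norm\nu_*\le2R^2\sqrt m$. For $u\in[0,1]$, let $Y_u\in B^m$ have independent columns with laws $u\delta_{y_j}+(1-u)\delta_0$. Differentiating this product measure in $u$ gives
\[\delta_y-\delta_0=\int_0^1\E[Y_u\diamond\nu]\,du.\]
By \eqref{eq:perturb}, we have $\cD_t(\delta_y-\delta_0)\le AR^4K(\sqrt m\,h(s)+e^{-\kappa s/2})$. Stationarity gives $2d_\tau(t)\le\int\cD_t(\delta_y-\delta_0)\,\pi(dy)$. Finally, $AR^4K\le e^{An/\tau^2}$ with a larger constant on the right.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We return to the original scale and keep only a row satisfying \eqref{eq:spec}; discarding the other rows cannot increase the distance. This row $X_t\in\R^m$ starts at $0$ and follows \eqref{eq:Phi} with scalars $c_j\in[-1,1]$. Write $c=\bar c\one+c^\perp$ with $c^\perp\perp\one$, so that $\norm{c^\perp}^2\ge\varepsilon m$. Let $X_\infty$ have the stationary law of the row.

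The expected constant term of \eqref{eq:Phi} is $\alpha p\bar c\one+b(p-p_2)c^\perp$. Solving on the two eigenspaces of $\overline Q$ gives
\begin{equation}\label{eq:mean}
\E X_t=\bar x-\overline Q^{\,t}\bar x,\qquad\bar x=\frac{\bar c}2\one+\eta c^\perp,\qquad\eta=\frac{m-k}{k(m-1)+m-k}\ge\frac1{2k}.
\end{equation}
The vector $\bar x$ is the limiting expectation found in \cite{CD}. Squaring $Q^S$ also gives, for $v\in\R^m$,
\begin{equation}\label{eq:square}
\E\norm{Q^Sv}^2=\lambda_2\norm v^2+b(3\alpha-2)p_2\bigl(\langle\one,v\rangle^2-\norm v^2\bigr).
\end{equation}

\begin{lemma}\label{lem:var}
Consider the scalar chain with any $c\in[-2,2]^m$. Suppose that $|f(x)-f(y)|\le\sum_jw_j|x_j-y_j|$ on $[-2\Gamma,2\Gamma]^m$. Then $\Var f(X_t)\le A\norm w^2$ for $0\le t\le\infty$.
\end{lemma}
\begin{proof}
The function $Pf$ satisfies the same hypothesis with $w$ replaced by $(\E|Q^S|)w$, where absolute values are taken entrywise. This matrix has row sums $1-p(1-\varrho)$. So $P^lf$ has weights $w^{(l)}$ with $\norm{w^{(l)}}\le(1-p(1-\varrho))^l\norm w$. Consider the martingale $P^{t-r}f(X_r)$ for $0\le r\le t$. With $l=t-r-1$, its increment from $r$ to $r+1$ has conditional variance at most
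\[\E\Bigl(4\Gamma\sum_{j\in S}w_j^{(l)}\Bigr)^2\le16\Gamma^2kp\norm{w^{(l)}}^2.\]
The sum over $l$ is at most $16\Gamma^2k\norm w^2/(1-\varrho)$. Convergence in distribution gives the case $t=\infty$.
\end{proof}

\begin{lemma}\label{lem:second}
Suppose $\alpha\ge\alpha_*$. There is a constant $s_0=s_0(k,\alpha)$ such that, for $s\ge s_0$,
\[\E\norm{X_t-\bar x}^2-\E\norm{X_\infty-\bar x}^2\ge A^{-1}m\,h(s)-A.\]
\end{lemma}
\begin{proof}
We first reduce to $\bar c=0$. We have $X_t=G_tc$ for a random matrix $G_t$ whose law is invariant under conjugation by permutation matrices. In the decomposition
\[X_t-\bar x=(G_t-\eta I)c^\perp+\bar c\,(G_t-\tfrac12I)\one,\]
the two summands have expected inner product zero, because $\E[(G_t-\eta I)^\top(G_t-\frac12I)]\one$ is a multiple of $\one$. The second summand tends to zero in mean square by \eqref{eq:contract}, since $\frac12\one$ is fixed by every $\Phi^S$ when $c=\one$. Removing it can only decrease the quantity we are bounding. We may thus replace $c$ by $c^\perp\in[-2,2]^m$, so that $\bar x=\eta c$.

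Put $W_t=X_t-\bar x$ and $q_t=\E\norm{W_t}^2$. Then $W_{t+1}=Q^SW_t+\xi^S$, where $S=S^{(t+1)}$ and $\xi^S=\Phi^S\bar x-\bar x$. The vector $\xi^S$ is supported on $S$, and for $j\in S$,
\[\xi^S_j=-\alpha\bar x_j+\alpha\,\frac{m-1}{m-k}\sum_{i\in S}\bar x_i=\alpha\sum_{i\in S\setminus\{j\}}\bar x_i+O(1/m).\]
We have $\E\sum_{j\in S}\bar x_j^2=p\norm{\bar x}^2$ and $\E\sum_{i,j\in S,\,i\ne j}\bar x_i\bar x_j=-p_2\norm{\bar x}^2=O(1/m)$. Consequently,
\begin{align*}
\E\norm{\xi^S}^2&=(k-1)\alpha^2p\norm{\bar x}^2+O(1/m),\\
\E\langle Q^S\bar x,\xi^S\rangle&=-(k-1)\alpha bp\norm{\bar x}^2+O(1/m).
\end{align*}
Moreover, $\E W_t=-\lambda_1^t\bar x$, and Lemma~\ref{lem:var} gives $\E\langle\one,W_t\rangle^2=O(m)$. Combining these facts with \eqref{eq:lambda} and \eqref{eq:square}, we find
\begin{equation}\label{eq:q}
q_{t+1}=\lambda_2q_t+p(k-1)\norm{\bar x}^2\bigl(\alpha^2+2\alpha be^{-\gamma_1s}\bigr)+O(1/m),\qquad q_0=\norm{\bar x}^2.
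\end{equation}
Define
\[g(s)=\Bigl(1-\frac{(k-1)\alpha^2}{\gamma_2}\Bigr)e^{-\gamma_2s}+2(k-1)\alpha b\int_0^se^{-\gamma_2(s-u)-\gamma_1u}\,du.\]
Then $g'=-\gamma_2g+2(k-1)\alpha be^{-\gamma_1s}$, and $g''$ is bounded. By Taylor's theorem, the sequence $\norm{\bar x}^2(g(pt)+(k-1)\alpha^2/\gamma_2)$ also satisfies \eqref{eq:q}. It therefore differs from $q_t$ by $O(1/m)/(1-\lambda_2)=O(1)$, uniformly in $t$. Since $g(s)\to0$, we conclude that
\[q_t-q_\infty=\norm{\bar x}^2g(s)+O(1).\]

As $\norm{\bar x}^2\ge\varepsilon m/(4k^2)$, it remains to check that $g(s)/h(s)$ has a positive limit. For $\alpha=\alpha_*$, the limit is $2(k-1)\alpha b$. For $\alpha_*<\alpha<1$, it is
\[1-\frac{(k-1)\alpha^2}{\gamma_2}+\frac{2(k-1)\alpha b}{\gamma_1-\gamma_2}
=\frac{(k+1)^2(1-\alpha)\bigl((k+3)\alpha-2\bigr)}{\bigl(2k+2-(k+3)\alpha\bigr)\bigl((k+3)\alpha-k-1\bigr)},\]
and every factor on the right is positive.
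\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose a statistic has variance at most $V$ under each of two laws $\mu_1,\mu_2$, and its two means differ by $D\ge0$. Let $\mu=(\mu_1+\mu_2)/2$. The statistic has variance at most $V+D^2/4$ under $\mu$. The density of $\mu_1-\mu_2$ with respect to $\mu$ is bounded by $2$ in absolute value, so its squared $L^2(\mu)$ norm is at most $4\norm{\mu_1-\mu_2}_{\mathrm{TV}}$. The Cauchy--Schwarz inequality gives the standard bound
\begin{equation}\label{eq:stat}
\norm{\mu_1-\mu_2}_{\mathrm{TV}}\ge\frac{D^2}{D^2+4V}.
\end{equation}

Consider the following statistics of the readout $y$ of our row:
\[f_1(y)=\frac{\langle c^\perp,y\rangle}{\norm{c^\perp}},\qquad f_2(y)=\frac{\norm{y-\bar x}^2}{\sqrt m}.\]
Without noise, both have variance $O(1)$ at all times by Lemma~\ref{lem:var}. Given the state, the noise adds variance $O(1)$, and it shifts the mean by an amount that does not depend on the state. We may therefore take $V$ to be a constant.

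By \eqref{eq:mean}, the statistic $f_1$ has $D=\eta\norm{c^\perp}\lambda_1^t$. Use $f_2$ if $\alpha\ge\alpha_*$ and $s\ge s_0$, and use $f_1$ otherwise. In both cases, Lemma~\ref{lem:second} or \eqref{eq:lambda} gives
\[D\ge A^{-1}\sqrt m\,h(s)-A/\sqrt m,\qquad\text{so}\qquad D^2\ge\frac{m\,h(s)^2}{2A^2}-\frac{A^2}m.\]
The right side of \eqref{eq:stat} is an increasing Lipschitz function of $D^2$, and the theorem follows.
\end{proof}

\section{Worked Example}

Theorem~\ref{thm:main} gives cutoff when $n/\tau^2=o(\log m)$. The next example shows that this order is optimal when $\alpha>k/(2k+2)$.

\begin{theorem}\label{thm:example}
Fix $k\ge2$ and $\alpha\in(k/(2k+2),1)$. There is an $\varepsilon>0$ and, for each $m\ge4k$ and each even $n$, an $\varepsilon$-specialized matrix with the following property. If $m\to\infty$ with $n/\tau^2\ge1024\log m$, then for each fixed $\theta\in(0,1)$,
\[d_\tau(t)\to1\qquad\text{uniformly over }t\le(1-\theta)\frac{m\log m}k.\]
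In particular, these systems do not have cutoff at $t_*$.
\end{theorem}

\subsection{Setup}
Let $z_j=1/2$ for odd $j$ and $z_j=1/2-1/(8\Gamma)$ for even $j$, and set
\[C_{i,j}=\tfrac12+(-1)^iz_j.\]
Each parity class contains at least a third of $[m]$, so $C$ is $\varepsilon$-specialized with $\varepsilon=1/(288\Gamma^2)$. Row $i$ of $\Delta^{(t)}$ is $(-1)^iX_t$, where $X_t$ is the scalar chain with $c=z$.

\subsection{Detecting an Inactive Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
The process $X_t-\frac14\one$ follows the scalar recursion with $c=z-\frac12\one$. By \eqref{eq:ball}, every coordinate of $X_\infty$ is at least $1/8$. In contrast, a coordinate of $X_t$ that has never been activated equals $0$.

Multiply row $i$ of the readout by $(-1)^i$ and average the rows. This recovers each coordinate with a Gaussian error of variance $\tau^2/n$. All $m$ errors are smaller than $1/16$ in absolute value, except with probability at most $2me^{-n/(512\tau^2)}\le2/m$. Consider the event that some recovered coordinate is below $1/16$. Its stationary probability tends to $0$.

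At time $t\le(1-\theta)(m/k)\log m$, the number of dimensions never activated has mean $m(1-p)^t\ge(1-o(1))m^\theta$. Two given dimensions both avoid $S$ with probability at most $(1-p)^2$, so the variance of this number is at most its mean. It is therefore positive with probability tending to $1$. Thus our event has probability tending to $1$ at time $t$, which proves the first claim.

If $\alpha\le\alpha_*$, then $\gamma=\gamma_1>1/2$ by hypothesis. If $\alpha>\alpha_*$, then $\gamma=\gamma_2>(k-1)/k\ge1/2$. Since $(m/k)\log m\sim2\gamma t_*$, there is no cutoff at $t_*$.
\end{proof}

\subsection{Key Observations}
Take $k=3$, as in the examples of \cite{CD}, and use the matrices above with $n$ and $\tau$ fixed.
\begin{enumerate}
\item The step size $\alpha=0.02$ used in \cite{CD} gives $t_*=\frac{25}4m\log m$. The best leading constant is $3/16$, attained at $\alpha=2/3$.
\item For $\alpha=2/3$, the readout mixes while $m^{7/16+o(1)}$ dimensions have, with high probability, never been activated. With $1024\log m$ or more perspectives, an observer can locate these dimensions, and the mixing time grows by a factor of at least $16/9-o(1)$.
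\end{enumerate}

\section{Discussion}

\subsection{Necessity of Smoothing}
The convergence in \cite{CD} cannot in general be strengthened to convergence in total variation.

\begin{proposition}\label{prop:atoms}
If $\alpha\ne1/2$ and the vectors $c_j$ are not all equal, then the law of $\Delta^{(t)}$ is at total variation distance $1$ from $\pi$ for every $t$.
\end{proposition}
\begin{proof}
The law of $\Delta^{(t)}$ has finite support, so it suffices to show that $\pi$ has no atoms. We use the classical argument with the finite set of atoms of largest mass, which we suppose is nonempty. Each $\Phi^S$ is a bijection, and $\pi(\{x\})=\E\,\pi(\{(\Phi^S)^{-1}x\})$, so each $\Phi^S$ permutes this set. Every orbit of a single $\Phi^S$ converges, so each point $x$ of the set is fixed by every $\Phi^S$. This means that $x_j=\frac1{2k}\sum_{i\in S}c_i$ whenever $j\in S$. Since $k\ge2$, all the $x_j$ are equal, and hence all sums of $k$ distinct columns $c_i$ are equal. Since $k<m$, all the $c_j$ are equal, a contradiction.
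\end{proof}

\subsection{Insufficiency of Synchronous Coupling}
Let $Y^{(t)}$ be driven by the same sets as $\Delta^{(t)}$, starting from an independent sample of $\pi$.

\begin{proposition}\label{prop:coupling}
If $C$ is $\varepsilon$-specialized, $m\ge A$, and $t\le m^2$, then
\[\E\norm{\Delta^{(t)}-Y^{(t)}}^2\ge A^{-1}me^{-\gamma_2s}.\]
\end{proposition}
\begin{proof}
Let $L_t=Q^{S^{(t)}}\cdots Q^{S^{(1)}}$, and use the row from Section~\ref{sec:lower}. By Jensen's inequality, the left side is at least $\E\norm{L_t\bar x}^2$. By permutation invariance, as in Lemma~\ref{lem:second}, this is at least $\eta^2q_t$, where now $q_t=\E\norm{L_tc^\perp}^2$. Put $r_t=\E\langle\one,L_tc^\perp\rangle^2$, so that $r_0=0$. From $\langle\one,Q^Sv\rangle=\langle\one,v\rangle-2\alpha\sum_{j\in S}v_j$ we get
\[r_{t+1}=(1-4\alpha p+4\alpha^2p_2)r_t+4\alpha^2(p-p_2)q_t.\]
If $r_t\le4q_t$, then this identity and \eqref{eq:square} give
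\[r_{t+1}\le4\bigl(1-(4\alpha-\alpha^2)p+Am^{-2}\bigr)q_t,\qquad q_{t+1}\ge(1-\gamma_2p-Am^{-2})q_t.\]
Since $\gamma_2<3\alpha<4\alpha-\alpha^2$, we have $r_{t+1}\le4q_{t+1}$ for large $m$. By induction, $q_t\ge(1-\gamma_2p-Am^{-2})^t\varepsilon m$, which proves the claim for $t\le m^2$.
\end{proof}

At time $(1+o(1))t_*$, this lower bound is $m^{1-\gamma_2/(2\gamma)+o(1)}$, which diverges because $\gamma_2<2\gamma$. So no improvement of the mean-square estimate for this coupling can reach the constant in Theorem~\ref{thm:main}.

\section{Limitations}

Both $k$ and $\alpha$ are fixed, and our constants are not uniform in them. The matching upper bound concerns the noisy readout; for the Prokhorov and Wasserstein distances we show only that $t_*$ is a lower bound. We do not determine the profile of $d_\tau$ inside the cutoff window. For $\alpha\le k/(2k+2)$, we do not know how far the condition $n/\tau^2=o(\log m)$ can be relaxed. Some hypothesis on $C$ is needed for a lower bound, since identical perspectives give $\Delta^{(t)}=0$ for all $t$.

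\section{Conclusion}

For fixed $k\ge2$ and uniformly specialized competencies, the Minary memory started at zero needs at least $\bigl(\frac{k+3}{2(k+1)^2}-o(1)\bigr)m\log m$ steps to approach its stationary law, whichever step size in $(0,1)$ is fixed. Under noisy readout with $n/\tau^2=o(\log m)$, the step size $(k+1)/(k+3)$ attains this bound. In that regime, one linear statistic and one quadratic statistic determine the leading order of the mixing time at every step size.

\end{document}
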